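# Lower bounds and optimal exponential bases for shortcut to adiabaticity protocols in a linear control system

Claude

*Autonomous unpublished manuscript*

**Abstract.** A damped charged particle is accelerated in unit time, with the first $n$ derivatives of its speed vanishing at both ends. Only a singular control reaches the infimum of the quadratic cost. We study how closely this infimum can be approached by a trajectory expanded on $N$ exponential modes, with complex and possibly repeated exponents whose moduli add up to $\Sigma$. This class contains polynomial, trigonometric and regularized optimal protocols. The excess cost is at least of order $n^2/(N^2+\Sigma)$, and this order is attained once $N/n$ exceeds an absolute constant. In the limit of fast modes at fixed $N$, we find the best constant up to a factor $(1-1/2n)^2$. If instead the largest modulus is prescribed, and $N/n$ exceeds an absolute constant, we solve the fast limit exactly: one repeated real exponent at each end is optimal.

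## 1. Introduction

Optimal control theory (OCT) and shortcuts to adiabaticity (STA) are two standard ways of steering a system in finite time. The first minimizes a cost. The second, in its inverse engineering form, expands the trajectory on a basis and fits the coefficients to boundary conditions [1]. Martikyan, Guéry-Odelin and Sugny [2] compared them on a linear model in which $n$ derivatives of the trajectory must vanish at both ends. For $n=1$, their polynomial and trigonometric protocols stayed well above the singular optimum, while an exponential basis suggested by OCT came within one percent. They then extended the optimal construction to every $n$. This leaves open how much another basis could gain, and what each additional boundary condition must cost.

Several related results are known. Boundary layers and the Butterworth pattern of their exponents are classical in cheap control [3,4]. For polynomials, Müntz's formula gives $n/N$ for the distance in $L^2[0,1]$ from $1$ to the span of $t^n,\dots,t^{N-1}$ [5]. For complex exponents, the closest result is the endpoint inequality of Kós [6], whose constant was improved by Denisov and Erdélyi [7]. It corresponds to $n=1$ and does not detect higher-order conditions. A single repeated pole is also known to be extremal in a variance problem with real spectrum [8].

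Here we optimize over all complex exponents and all orders $n$. The tools are the Routh–Schwarz ladder form of a stable system [9,10] and logarithmic integrals of Bode type [11,12], used as in the sum rules of spectral theory [13]. To our knowledge, the resulting bounds and the optimality of the Laguerre basis are new.

Section 2 defines the problem, and Sec. 3 gives the order of the best excess cost. Section 4 treats the boundary layers that govern fast protocols. Section 5 compares the best bases with the OCT basis, and Sec. 6 concludes. The longer proofs are in the Supplementary Material. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. The model system

In the normalized units of [2], the speed $x$ and the field $u$ satisfy $\dot x+x=u$. A *protocol of order* $n\ge1$ is a real trajectory with
$$x(0)=0,\qquad x(1)=1,\qquad x^{(k)}(0)=x^{(k)}(1)=0\quad(1\le k\le n).$$
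Its cost is $\mathcal C=\int_0^1(x^2+\dot x^2)\,dt$.

Put $A_0=1/\sinh1$ and $A_1=\coth 1$. The singular solution is $x_s=A_0\sinh t$, with field $u_s=A_0e^t$ and cost $\mathcal C_S=\coth1$. Since $\ddot x_s=x_s$ and $x-x_s$ vanishes at both ends, integration by parts gives
$$\Delta:=\mathcal C-\mathcal C_S=\|x-x_s\|^2+\|\dot x-\dot x_s\|^2=\|w\|^2,\qquad w=u-u_s, \tag{1}$$
with norms in $L^2[0,1]$. In terms of $w$, the boundary conditions are
$$\begin{gathered}w^{(k)}(0)=-A_0\quad(0\le k<n),\qquad \int_0^1we^t\,dt=0,\\ w(1)=-A_1,\qquad w^{(k)}(1)=-A_0e\quad(1\le k<n).\end{gathered}\tag{2}$$

Let $D=d/dt$. A protocol has *modes* $\mu_1,\dots,\mu_N\in\mathbb C$ if
$$(D^2-1)\prod_{j=1}^N(D-\mu_j)\,x=0,$$
or equivalently $(D-1)\prod_j(D-\mu_j)w=0$. The list is closed under conjugation and may contain repetitions. The functions $e^{\pm t}$ of the singular solution are always available and are not counted. We write $\Sigma=\sum_j|\mu_j|$. All the families of [2] belong to this class:

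| Family | $N$ | $\Sigma$ |
|---|---|---|
| Polynomials of degree $d$ | $d+1$ | $0$ |
| $\sin(k\pi t/2)$, $1\le k\le d$ | $2d$ | $\pi d(d+1)/2$ |
| $e^{\pm t},e^{\pm kt}$ | $2$ | $2k$ |
| Minimizer of $\mathcal C+\lambda\int (u^{(n)})^2$ | $2n$ | $2n\lambda^{-1/2n}$ |

## 3. Shortcut protocols with arbitrary modes

**Theorem 1.** *Every protocol of order $n$ with $N$ modes satisfies*
$$\Delta\ge \frac{c\,n^2}{N^2+\Sigma}.$$
*Conversely, for all $N_0\ge Cn$ and $\Sigma_0\ge0$, there is a protocol of order $n$ with $N\le N_0$, $\Sigma\le\Sigma_0$ and $\Delta\le Cn^2/(N_0^2+\Sigma_0)$.*

In particular, neither the polynomial nor the sine expansion can converge faster than $n^2/d^2$. The lower bound is proved in Supplementary Sec. C. We construct the matching protocols here.

Take a smooth $J:[0,1]\to[0,1]$ with $J(0)=J(1)=1$ and $\int J\le1/4$, and set
$$\chi=\sum_{j=0}^n\binom{2n}{j}J^j(1-J)^{2n-j}.$$
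This function is divisible by $(1-J)^n$. Markov's inequality for the binomial distribution gives $0\le1-\chi\le\min(1,2J)$.

Let $q$ be $\cosh t$ or one of its Taylor polynomials at $0$. Define $x(0)=0$ and $\dot x=\chi q/\int_0^1\chi q$. This is a protocol of order $n$. Since $\int\chi q\ge1/2$, Eq. (1) gives
$$\Delta\le2\|\dot x-\dot x_s\|^2\le C\Big(\int_0^1J+\|q-\cosh\|_\infty^2\Big).$$

If $\Sigma_0\le N_0^2$, take $m=\lfloor N_0/9n\rfloor$, truncate $q$ at degree $m$, and choose the polynomial
$$J=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^4,\qquad 2t-1=\cos\theta .$$
Then $\int J\le C/m^2$, and $x$ is a polynomial of degree less than $9nm$. Hence $\Sigma=0$ and $\Delta\le Cn^2/N_0^2$.

If $\Sigma_0>N_0^2$, take $q=\cosh t$, $k=\Sigma_0/12n^2$ and $J=\cosh(k(t-\frac12))/\cosh(k/2)$. Then $\int J\le2/k$. The modes are $0$ and $jk\pm1$ with $0<|j|\le2n$. Hence $N=8n+1$, $\Sigma\le12n^2k=\Sigma_0$ and $\Delta\le Cn^2/\Sigma_0$.

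## 4. The optimal boundary layer

When the modes are fast, the excess cost concentrates near the two ends. This leads to a problem on the half-line.

Let $\nu=(\nu_1,\dots,\nu_M)$ be a list of *rates*, closed under conjugation, with $\operatorname{Re}\nu_j>0$. Let $V\subset L^2(0,\infty)$ be the real solution space of $\prod_j(D+\nu_j)f=0$. A *layer of order $n$* is a function $h\in V$ with $h=1+O(t^n)$ at $0$. Layers exist exactly when $M\ge n$. We denote by $E_n(\nu)$ the least value of $\|h\|^2$.

### 4.1 Ladder coordinates and the Laguerre basis

Put $V_k=\{f\in V:f=O(t^k)\}$. Let $e_k$ be the unit vector of $V_{k-1}\ominus V_k$ with $e_k^{(k-1)}(0)>0$. We have
$$DV_k\subset V_{k-1},\qquad \langle Df,g\rangle+\langle f,Dg\rangle=-f(0)g(0).$$
The matrix of $D$ is therefore tridiagonal, and antisymmetric except for its first entry $-e_1(0)^2/2$. Its superdiagonal entries are $b_k=e_{k+1}^{(k)}(0)/e_k^{(k-1)}(0)$.

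Define positive numbers by $g_1=2/e_1(0)^2$ and $g_kg_{k+1}=b_k^{-2}$, and coordinates by $\xi_k(f)=\sqrt{2/g_k}\,\langle f,e_k\rangle$. With $\xi_0=\xi_1=f(0)$ and $\xi_{M+1}=0$, we get
$$g_k\,\xi_k(Df)=\xi_{k+1}(f)-\xi_{k-1}(f),\qquad \|f\|^2=\tfrac12\sum_k g_k\xi_k(f)^2 . \tag{3}$$
Thus $h$ is a layer if and only if $\xi_1=\dots=\xi_n=1$. The best layer has $\xi_k=0$ for $k>n$, so
$$E_n(\nu)=\tfrac12(g_1+\dots+g_n). \tag{4}$$

For $\nu=(1,\dots,1)$, the Laguerre functions $t^ke^{-t}L_j^{(2k)}(2t)$, $0\le j<M-k$, form an orthogonal basis of $V_k$. It follows that
$$e_{k+1}^{(k)}(0)^2=\max_{f\in V_k}\frac{f^{(k)}(0)^2}{\|f\|^2}=\frac{2^{2k+1}k!^2}{(2k)!}\binom{M+k}{2k+1}.$$
This gives $g_1=1/M$ and $b_k^2=(M^2-k^2)/(4k^2-1)$. Define
$$\rho_{-1}=\rho_0=M,\qquad \rho_k\rho_{k-1}=M^2-k^2 .$$
Then $g_k=(2k-1)/\rho_{k-1}=\rho_{k-2}-\rho_k$. The sum (4) telescopes, and the Laguerre layer has energy
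$$L(n,M)=M-\frac{\rho_{n-1}+\rho_n}{2}\le M-\sqrt{M^2-n^2}\le\frac{n^2}{M}. \tag{5}$$

### 4.2 Optimization of the rates

We use the following compactness property. Suppose the functions $f_m$ solve constant-coefficient equations of fixed order with converging exponents, and $\int_0^{T_m}f_m^2$ is bounded, where $T_m\to\infty$. Their initial data are bounded, because the $L^2[0,1]$ norm controls them uniformly. A subsequence therefore converges locally, with all derivatives, to a solution $f$ of the limit equation. By Fatou's lemma, $\|f\|^2\le\liminf\int_0^{T_m}f_m^2$ along this subsequence. In particular, $f$ involves only limit exponents with negative real part.

Consequently, the minimum
$$\mathcal E(n,M)=\min\{E_n(\nu_1,\dots,\nu_M):|\nu_j|\le1\}$$
is attained, since limit rates on the imaginary axis can be replaced by $1$.

**Theorem 2.** *Let $M\ge n\ge1$.*

*(a) For every list of rates,*
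$$E_n(\nu)\ge\frac{(n-\frac12)^2}{2\sum_j|\nu_j|}.$$

*(b) If $M\ge\sqrt2\,n$, then*
$$M-\sqrt{M^2-(n-\tfrac12)^2}\le\mathcal E(n,M)\le M-\sqrt{M^2-n^2}.$$

*(c) There is an absolute constant $C_*$ such that, for $M\ge C_*n$, the only minimizer is $\nu=(1,\dots,1)$. Thus $\mathcal E(n,M)=L(n,M)$.*

The proofs are in Supplementary Secs. A and B. Some restriction is necessary in (c). For $M=n=2$, we have $L=5/4$, whereas the rates $e^{\pm i\pi/4}$ give $3/(2\sqrt2)$.

## 5. Comparison with the optimal control basis

**Theorem 3.** *Fix $n\ge1$.*

*(a) Along every sequence of protocols of order $n$ with bounded $N$ and $\Sigma\to\infty$,*
$$\liminf\Sigma\Delta\ge\tfrac12(A_0+A_1)^2(n-\tfrac12)^2 .$$
*For every $M\ge n$, there is such a sequence with $N=2M$ and*
$$\lim\Sigma\Delta\le\frac{(A_0+A_1)^2\,n^2}{1+\sqrt{1-n^2/M^2}}.$$

*(b) Fix $N\ge Cn$. Let $\Delta_{\min}(\Omega)$ be the infimum of $\Delta$ over protocols of order $n$ with at most $N$ modes, all of modulus at most $\Omega$. Then*
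$$\lim_{\Omega\to\infty}\Omega\,\Delta_{\min}(\Omega)=\min_{\substack{M_0+M_1=N\\ M_0,M_1\ge n}}\big[A_0^2L(n,M_0)+A_1^2L(n,M_1)\big].$$
*For a minimizing pair, the limit is achieved on the basis $e^{\pm t}$, $t^je^{-\Omega t}$ $(j<M_0)$, $t^je^{\Omega t}$ $(j<M_1)$.*

*Proof.* We first pass from layers to protocols. Given lists $\nu,\nu'$ of lengths at least $n$, seek
$$w=\gamma e^t+f_0(\Omega t)+f_1(\Omega(1-t)),$$
where $f_0$ and $f_1$ lie in the spans of the first $n$ ladder vectors of $\nu$ and $\nu'$. Divide the $k$th derivative conditions in (2) by $\Omega^k$. As $\Omega\to\infty$, this square linear system tends to an invertible one. The solution of the limit system is $\gamma=0$, $f_i=-A_ih_i$, where $h_0,h_1$ are the best layers. The integral condition gives $\gamma=O(1/\Omega)$. Hence
$$\Omega\Delta\longrightarrow A_0^2E_n(\nu)+A_1^2E_n(\nu'). \tag{6}$$

Conversely, consider protocols with bounded $N$, $|\mu_j|\le\Omega\to\infty$ and $\Omega\Delta$ convergent. Pass to a subsequence on which $N$ is constant and $\mu_j/\Omega\to m_j$. Apply the compactness property to $-w(t/\Omega)/A_0$ and $-w(1-t/\Omega)/A_1$ on $[0,\Omega/2]$. By (2), the limits are layers. Their rates are respectively
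$$\nu=(-m_j)_{\operatorname{Re}m_j<0},\qquad \nu'=(m_j)_{\operatorname{Re}m_j>0}.$$
So $\lim\Omega\Delta$ is at least the right side of (6), and no mode serves both ends.

For (a), take $\Omega=\Sigma$. Then $\sum|\nu_j|+\sum|\nu'_j|\le1$, and the lower bound follows from Theorem 2(a) and the Cauchy–Schwarz inequality. For the construction, use $M$ rates equal to $A_0$ and $M$ rates equal to $A_1$. This gives $\Sigma\Delta\to(A_0+A_1)^2ML(n,M)$, and (5) applies.

For (b), the two preceding arguments give the formula with $\mathcal E$ in place of $L$. Since $n^2/8M\le\mathcal E\le L\le n^2/M$, a minimizing split has $M_0,M_1\ge cN$. Theorem 2(c) then applies to both ends. ∎

We now evaluate the regularized protocol of [2]. Its Euler–Lagrange equation is $w+(-1)^n\lambda u^{(2n)}=\text{const}\cdot e^t$. Its modes are therefore the roots of $1+(-1)^n\lambda\mu^{2n}$, all of modulus $\Omega=\lambda^{-1/2n}$. There are $n$ in each half-plane, so for large $\Omega$ it is the protocol constructed in (6). Each layer has energy $(2n-1)/(2n\sin\frac{\pi}{2n})$, as computed in Supplementary Sec. A. Thus
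$$\lim_{\lambda\to0}\Sigma\Delta=(A_0^2+A_1^2)\frac{2n-1}{\sin(\pi/2n)} .$$
For $n=1$ and $\Omega=100$, this predicts $\Delta\approx0.01224$, in agreement with the cost $1.325271$ reported in [2].

The limiting values of $\Sigma\Delta$ compare as follows.

| $n$ | Lower bound | Laguerre, $M\to\infty$ (upper bound) | OCT basis |
|---|---|---|---|
| 2 | 5.27 | 9.37 | 10.39 |
| 3 | 14.63 | 21.07 | 24.48 |
| 10 | 211.3 | 234.1 | 297.3 |

The OCT protocol remains optimal for its own regularized functional. For the original cost, in the fast limit at equal $\Sigma$, the largest factor by which its excess can be reduced tends, as $n\to\infty$, to
$$\frac4\pi\cdot\frac{2(A_0^2+A_1^2)}{(A_0+A_1)^2}\approx1.33 .$$
The factor $4/\pi$ comes from the change of basis. The second factor comes from giving different rates to the two ends.

## 6. Conclusion and prospective views

Within exponential-polynomial bases, $n$ boundary conditions cost at least of order $n^2/(N^2+\Sigma)$, wherever the exponents lie. For sufficiently many fast modes of bounded modulus, the best choice has no oscillating mode.

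Two constants remain undetermined. We have not found the smallest $C_*$ in Theorem 2(c). We also expect that $(n-\frac12)^2$ can be replaced by $n^2$ in Theorem 2(a), but have not proved it.

## Supplementary material

### A. A sum rule for boundary layers

For $h\in L^2(0,\infty)$ with Laplace transform $\hat h$, put $G(s)=1-s\hat h(s)$. Let $\varphi(t)=t-1-\log t\ge0$.

**Lemma A.** *For every $\tau\ge0$,*
$$\int_{\mathbb R}\varphi\Big(\big|G\big(\tfrac1{\tau+iy}\big)\big|^2\Big)dy\le2\pi\|h\|^2 .$$

*Proof.* The map $\hat h\mapsto\Theta(z)=\hat h(1/z)/z$ is unitary on the Hardy space $H^2$ of the right half-plane. The function $Y=\operatorname{Re}\Theta+\log|1-\Theta|$ is subharmonic, and
$$\varphi(|1-\Theta|^2)=|\Theta|^2-2Y .$$
In particular $Y\le|\Theta|^2/2$, so $Y$ is bounded above on $\operatorname{Re}z\ge\tau>0$. The Poisson inequality gives
$$\pi X\,Y(\tau+X)\le\int\frac{X^2}{X^2+y^2}Y(\tau+iy)\,dy .$$
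As $X\to\infty$, the left side tends to $0$, because $Y=O(|\Theta|^2)=o(1/X)$ there. Hence $\int Y(\tau+iy)\,dy\ge0$, which proves the claim for $\tau>0$. Fatou's lemma gives the case $\tau=0$. ∎

For a layer with $M=n$, we have $G=\prod(1+s/\nu_j)^{-1}$. Then $Y$ is the Poisson integral of its boundary values, and equality holds at $\tau=0$. The OCT rates give $|G(i\omega)|^2=(1+\omega^{2n})^{-1}$, so
$$\|h\|^2=\frac1\pi\int_0^\infty\Big[\log(1+y^{-2n})-\frac1{1+y^{2n}}\Big]dy=\frac{2n-1}{2n\sin(\pi/2n)} .$$

**The sum rule.** Fix $a>0$. For $\operatorname{Re}z\ge0$, put $\Psi(z)=\operatorname{Re}(\sqrt{z^2+a^2}-z)\ge0$. Define $v(y)=|y|/\sqrt{y^2-a^2}$ for $|y|>a$, and $v(y)=0$ otherwise. The Schwarz integral formula gives
$$1-\frac z{\sqrt{z^2+a^2}}=\frac1\pi\int\frac{1-v(y)}{z+iy}\,dy .$$
Letting $z\to\infty$ shows that $\int(1-v)=0$. Integrating from $0$ to $z$ and taking real parts gives
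$$\frac1{2\pi}\int(1-v)\log\Big|1+\frac z{iy}\Big|^2dy=a-\Psi(z). \tag{7}$$
By continuity, this also holds for $\operatorname{Re}z=0$. Moreover,
$$\int v\log v\,dy=\int_0^\infty\log(1+a^2/t^2)\,dt=\pi a.$$

For a layer, $G(0)=1$ and $G=O(s^{-n})$ at infinity. Hence
$$G(s)=\frac{\prod_{k=1}^{M'}(1+\alpha_ks)}{\prod_{j=1}^M(1+s/\nu_j)},\qquad M'\le M-n .$$
Replacing $\alpha_k$ by $-\bar\alpha_k$ does not change $|G|$ on the imaginary axis, so (7) applies to every factor. With $G$ evaluated at $1/iy$, we get
$$-\frac1{2\pi}\int(1-v)\log|G|^2dy\ge na-\sum_j\Psi(1/\nu_j).$$
The inequality $t-v\log t\ge v-v\log v$ can be written
$$\varphi(t)\ge-(1-v)\log t+v-1-v\log v.$$
Integrating it with $t=|G|^2$ and using Lemma A, we obtain
$$E_n(\nu)\ge\big(n-\tfrac12\big)a-\sum_j\Psi(1/\nu_j). \tag{8}$$

**Proof of Theorem 2(a,b).** Write $\Psi(1/\nu)=a\operatorname{Re}\zeta(a\nu)$, where $\zeta(q)=(\sqrt{1+q^2}-1)/q$. This function maps the right half-plane onto the right half-disc, and $q=2\zeta/(1-\zeta^2)$. With $X=\operatorname{Re}\zeta$ and $\varrho=|\zeta|^2\in[X^2,1]$, we have
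$$4X^2=(1+\varrho)^2-4\varrho/|q|^2 .$$
The right side is convex in $\varrho$, so it is at most its value at one of the two endpoints. Thus either $X\le\zeta(|q|)$ or $X^2\le1-|q|^{-2}$.

In both cases $X\le|q|/2$. Taking $a=(n-\frac12)/\sum|\nu_j|$ in (8) proves (a).

For $|q|\le1$, the first alternative always holds. Hence $\Psi(1/\nu_j)\le\sqrt{1+a^2}-1$ when $a\le1$ and $|\nu_j|\le1$. Taking $a=m/\sqrt{M^2-m^2}$ with $m=n-\frac12$ proves the lower bound in (b). The upper bound is (5). ∎

### B. Optimality of the Laguerre basis

Let $\nu$ be a minimizer with $M/n$ large, let $h$ be its best layer, and put $E=\|h\|^2$ and $p=\sum\nu_j$. We know that $n^2/8M\le E\le n^2/M$.

On $|q|\le\frac12$, we have $|\zeta'|\le1$, and $\zeta$ is imaginary on the imaginary axis. So $\operatorname{Re}\zeta(q)\le\operatorname{Re}q$ in the right half of this disc. Equation (8) with $a=4n/M$ gives $E\ge an/2-a^2p$, whence
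$$M/16\le p\le M. \tag{9}$$

We will express the gradient of $E_n$ through one polynomial, and show that this polynomial is nearly constant on the unit disc.

**Step 1: algebraic identities.** Write $P^*(s)=P(-s)$. Define $P_0=P_1=1$ and $P_{k+1}=g_ksP_k+P_{k-1}$. By (3), $\xi_k(f)=P_k(D)f(0)$. Thus $P_{M+1}(D)$ annihilates $V$, and $P_{M+1}=\prod(1+s/\nu_j)$. Put
$$B=\prod_j\frac{s-\nu_j}{s+\nu_j},\qquad Z_k=P_k^*+(-1)^kBP_k .$$
Then $g_ksZ_k=Z_{k-1}-Z_{k+1}$, $Z_0+Z_1=2$ and $Z_{M+1}=0$. It follows that
$$\hat f(s)=\tfrac12\sum_kg_kZ_k(s)\,\xi_k(f).$$
Indeed, both sides equal $f(0)$ when $f$ is replaced by $(s-D)f$, the right side by telescoping.

Set $Q=(P_{n+1}+P_n)/2$ and $F=(-1)^{n+1}(P_{n+1}-P_n)/2$. For the best layer, we obtain
$$G=\tfrac12(Z_n+Z_{n+1})=Q^*+BF .$$
The recursion preserves $P_{k+1}P_k^*+P_{k+1}^*P_k=2$. Therefore
$$\Pi:=QQ^*=1+FF^*,\qquad F(0)=0 .$$
Let $H=GQ=\Pi+BFQ$. On the imaginary axis,
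$$|G|^2=|Q|^2+|F|^2+2\operatorname{Re}(BFQ)=2\operatorname{Re}H-1. \tag{10}$$
Since $\deg Q=n$ and $G=O(s^{-n})$, the function $H$ is bounded and analytic in the right half-plane. Hence $\operatorname{Re}H\ge\frac12$ there. Also $H(0)=1$ and $H(\nu_j)=\Pi(\nu_j)$.

**Step 2: the gradient.** Vary the numbers $z_j=1/\nu_j$, preserving conjugation symmetry and keeping the numerator of $G$ fixed. This produces a family of layers. In the variable $z=1/s$, we have $\delta G=-G\eta$ with $\eta=\sum\delta z_j/(z+z_j)$. Parseval's formula, integrated along $z=iy$, and (10) give
$$\delta\|h\|^2=\frac1\pi\operatorname{Re}\int(G-|G|^2)\eta\,dy=\frac1\pi\operatorname{Re}\int\big[(G-H)+(1-\bar H)\big]\eta\,dy .$$
The function $(G-H)\eta$ is analytic in $\operatorname{Re}z\ge0$ and is $O(z^{-2})$, so its integral vanishes. By Cauchy's formula, the remaining term equals $2\operatorname{Re}\sum(1-\Pi(\nu_j))\delta z_j$.

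By (4), $E_n$ depends smoothly on the coefficients of the differential equation. It is at most the energy of the varied layer, with equality before the variation. The two first variations therefore agree:
$$\delta E=-2\operatorname{Re}\sum_j\psi(\nu_j)\,\delta\nu_j,\qquad \psi(s)=\frac{1-\Pi(s)}{s^2}. \tag{11}$$
Since $E_n$ is homogeneous of degree $-1$, we also have
$$E=2\operatorname{Re}\sum_j\nu_j\psi(\nu_j). \tag{12}$$

**Step 3: the term $BFQ$ is small.** Let $\Lambda\ge8$ be an absolute constant, fixed below. Put $r=M/(128\Lambda n)$, and assume $r\ge2$. Suppose that $|s|\le3r$ and $\sigma=\operatorname{Re}s\ge0$. Conjugation symmetry gives
$$|B|^2=\prod_j\Big(1-\frac{4\sigma\operatorname{Re}\nu_j}{|s+\bar\nu_j|^2}\Big),$$
and the recursion gives $|F|,|Q|\le\prod_{k\le n}(1+g_k|s|)\le e^{2E|s|}$. With (9), these imply
$$|B|\le e^{-\Lambda n\sigma/r},\qquad |FQ|\le e^n. \tag{13}$$

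Near the imaginary axis we need a better bound on $FQ$. Fix $\omega_1\in[-r,r]$ and put $W_\pm=(1\pm(s-i\omega_1)/r)^{n+1}$. On the axis, $W_+W_-=|W_+|^2$. The rational function $BFQ/(W_+W_-)$ is $O(s^{-2})$, and its only possible pole in the right half-plane is $r+i\omega_1$. Move the contour to the circle of radius $r/2$ around this point. By (13),
$$\Big|\int\frac{BFQ}{|W_+|^2}\,d\omega\Big|\le\pi r\,2^{n+1}e^{n-\Lambda n/2}\le r .$$
Since $\omega^2\le2r^2|W_+|^2$ on the axis and $G=1-s\hat h$,
$$\int\frac{|G|^2}{|W_+|^2}\,d\omega\le2\pi r+8\pi r^2E\le Cnr .$$
By (10), both $Q/W_+$ and $F/W_+$ have squared $H^2$ norm at most $Cnr$. Point evaluation at $s=\sigma+i\omega_1$ gives $|FQ|\le Cn(r/\sigma)e^{4n\sigma/r}$. Thus, for $|s|=r$ and $\sigma>0$,
$$|BFQ|\le Cn\frac r\sigma e^{-(\Lambda-4)n\sigma/r}\le\frac{C}{\Lambda-4}\,\frac{r^2}{\sigma^2}.$$
Here $C$ does not depend on $\Lambda$. Fix $\Lambda$ so that the right side is at most $r^2/2\sigma^2$.

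**Step 4: the polynomial $\psi$ is nearly constant.** Since $\operatorname{Re}H\ge0$ and $\Pi$ is even, Step 3 gives
$$T(\theta):=2\cos^2\theta\,\operatorname{Re}\Pi(re^{i\theta})\ge-1\quad\text{for all }\theta .$$
Write $\Pi=\sum_k a_k(s/r)^{2k}$. Then $a_0=1$ and $a_1=-r^2F'(0)^2\le0$. The mean of $T$ is $1+a_1/2\in[-1,1]$. Hence $|a_1|\le4$, the mean of $|T|$ is at most $3$, and its cosine coefficients are at most $6$ in modulus.

These coefficients are $a_0+a_1+a_2/2$ and, for $k\ge2$, $a_k+(a_{k-1}+a_{k+1})/2$. The sequence $(-1)^ka_k$ thus has bounded second differences, and $|a_k|\le Ck^2$. It follows that $|\psi'|\le C/r^4$ on the unit disc. With $\epsilon=n/M$ and an absolute constant $C_1$,
$$|\psi(\nu_j)-\psi(1)|\le C_1\epsilon^4|1-\nu_j| .$$
Equation (12) now gives $M\epsilon^2/8\le2\psi(1)p+4C_1M\epsilon^4$. For small $\epsilon$, this forces $\psi(1)\ge\epsilon^2/32$.

Finally, move the rates in the admissible direction $\delta\nu_j=1-\nu_j$. In the unit disc, $2\operatorname{Re}(1-\nu_j)\ge|1-\nu_j|^2$. By (11),
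$$\delta E\le-\Big(\frac{\epsilon^2}{32}-2C_1\epsilon^4\Big)\sum_j|1-\nu_j|^2 .$$
For $\epsilon$ below an absolute threshold, this contradicts minimality unless every $\nu_j$ equals $1$. This proves Theorem 2(c). ∎

### C. The lower bound on a finite interval

Let $V\subset L^2[0,1]$ now be the complex solution space of $\prod_{j=1}^N(D-\mu_j)f=0$, and put $K=4N^2+2\Sigma$. We prove that
$$h\in V,\quad h=1+O(t^n),\quad h\not\equiv1\quad\Longrightarrow\quad E:=\|h\|^2\ge cn^2/K. \tag{14}$$
The lower bound of Theorem 1 follows by applying (14) to $h=-e^{-t}w/A_0$. Its exponents are $0$ and the $\mu_j-1$, and $\Delta\ge A_0^2\|h\|^2$. It is not constant, because $u\not\equiv0$.

In (14), $h'$ is a nonzero element of $V$ that vanishes to order at least $n-1$ at $0$. Hence $n\le N$.

**Step 1: endpoint values.** Kós's inequality [6], recalled in [7, Sec. 1], states that $|f(0)|\le2N\|f\|$ for $f=\sum_{j=1}^Nc_je^{\mu_jt}$ with all $\operatorname{Re}\mu_j\ge0$. It extends to repeated exponents by continuity.

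Suppose an exponent $\mu$ has real part $-\kappa<0$. Solve $(D+\bar\mu)y=f$ with $y(1)=0$, and put $\tilde f=(D-\mu)y=f+2\kappa y$. This replaces $\mu$ by $-\bar\mu$ in the list of exponents. Since $|\tilde f|^2-|f|^2=2\kappa(|y|^2)'$,
$$\|f\|^2=\|\tilde f\|^2+2\kappa|y(0)|^2,\qquad f(0)=\tilde f(0)-2\kappa y(0).$$
By Cauchy–Schwarz, each such exponent adds at most $2\kappa$ to the squared endpoint constant. Using time reversal as well, we obtain
$$|f(0)|^2,\ |f(1)|^2\le K\|f\|^2\qquad(f\in V). \tag{15}$$

**Step 2: the resolvent.** Let $y_s=(s-D)^{-1}h\in V$, $G_0(s)=1-sy_s(0)$ and $G_1(s)=sy_s(1)$. Both functions are rational, with denominators dividing $\prod(s-\mu_j)$. Expansion at infinity gives $G_0=O(s^{-n})$. If $h$ is extended by zero beyond $t=1$, then
$$G:=1-s\hat h=G_0+e^{-s}G_1. \tag{16}$$

Let $k\in V$ represent evaluation at $1$, so that $0\le k(1)\le K$. The operator $\tilde Df=Df-f(1)k$ satisfies
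$$2\operatorname{Re}\langle\tilde Df,f\rangle=-|f(0)|^2-|f(1)|^2 .$$
For $\sigma=\operatorname{Re}s>0$, put $f=(s-\tilde D)^{-1}h$, $f_1=(s-\tilde D)^{-1}k$ and $d(s)=1-f_1(1)$. The last identity gives
$$|f(0)|^2+|f(1)|^2\le\frac E{2\sigma},\qquad |f_1(0)|^2+|d|^2\le1 .$$
Since $y_s=f+f(1)f_1/d$, both $|y_s(0)|$ and $|y_s(1)|$ are at most $\sqrt{E/2\sigma}\,/|d|$.

The function $U=-\log|d|$ is nonnegative and superharmonic, and $sU(s)\to k(1)$ as $s\to+\infty$. The Poisson inequality, used as in Lemma A, gives
$$\int U(\sigma+i\omega)\,d\omega\le\pi K .$$
Time reversal supplies a function $U$ with the same bounds in the left half-plane. Thus, for $i=0,1$,
$$\log^+|G_i|\le\Gamma:=U+\log\Big(1+|s|\sqrt{E/2|\sigma|}\Big).$$

**Step 3: comparison of two averages.** Fix $R\ge n$ and put $X=1+K/R+RE$. By Step 2, the area mean of $\Gamma$ on $|s|\le4R$ is at most $CX$. Choose $r\in[R/2,R]$, different from every $|\mu_j|$, such that the mean of $\Gamma$ on $|s|=r$ is at most $CX$.

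Apply the Poisson–Jensen formula outside this circle, keeping the zero of order $n$ at infinity. For $|s|\ge3R$,
$$\log|G_0(s)|\le CX-n\log\frac{|s|}r+\sum_{|\mu_j|>r}\mathfrak g(s,\mu_j).$$
Here $\mathfrak g\ge0$ is the Green function of the exterior. Its mean on $|s|=\rho$ is $\log(\min(\rho,|\mu_j|)/r)\le|\mu_j|/r$.

Let $\mathcal D=\{3R\le|s|\le4R,\ |\arg s|\le\pi/3\}$. On this region $|e^{-s}|\le e^{-n}$. By (16),
$$\log|G|\le-n+CX+\Gamma+\sum_{|\mu_j|>r}\mathfrak g(s,\mu_j).$$
The area mean of $\log|G|$ on $\mathcal D$ is therefore at most $-n+CX$.

On the other hand, integrate Lemma A over $0<\tau<1/R$ and change variables to $s$. The mean of $\varphi(|G|^2)$ on $\mathcal D$ is then at most $CRE$. Since $-2\log|G|\le1+\varphi(|G|^2)$, we conclude that
$$n\le C_2\,(1+K/R+RE)$$
for an absolute constant $C_2\ge1$.

Choose $R=2C_2K/n$, which is at least $n$ because $K\ge4n^2$. If $n\ge4C_2$, we obtain $E\ge n^2/(8C_2^2K)$. If $n<4C_2$, then (15) gives $E\ge1/K$, which suffices. This proves (14). ∎

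## References

[1] D. Guéry-Odelin et al., Rev. Mod. Phys. **91**, 045001 (2019).

[2] V. Martikyan, D. Guéry-Odelin and D. Sugny, *A comparison between optimal control and shortcut to adiabaticity protocols in a linear control system*, arXiv:1910.10613.

[3] R. E. O'Malley and A. Jameson, IEEE Trans. Automat. Control **20**, 218 (1975).

[4] H. Kwakernaak and R. Sivan, *Linear Optimal Control Systems* (Wiley, 1972).

[5] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities* (Springer, 1995).

[6] G. Kós, *Two Turán type inequalities*, Acta Math. Hungar. **119**, 219 (2008).

[7] T. Erdélyi, *Inequalities for exponential sums*, Sb. Math. **208**, 433 (2017); arXiv:1602.02315.

[8] M. L. Battagliola and O. Peralta, *Least variable matrix-exponential distributions with real spectrum*, arXiv:2608.29143.

[9] H. R. Schwarz, Z. Angew. Math. Phys. **7**, 473 (1956).

[10] M. F. Hutton and B. Friedland, IEEE Trans. Automat. Control **20**, 329 (1975).

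[11] S. Boyd and C. A. Desoer, IMA J. Math. Control Inform. **2**, 153 (1985).

[12] R. H. Middleton, Automatica **27**, 281 (1991).

[13] R. Killip and B. Simon, Ann. of Math. **158**, 253 (2003).
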